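# WHICH EXTENDED TRUST-REGION PROBLEMS WITH NONINTERSECTING CUTS ADMIT AN EXACT SECOND-ORDER CONE RELAXATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider separable quadratic functions on the unit ball of $\mathbb R^n$, $n\ge3$, with pairwise disjoint caps removed by linear cuts. We determine when some second-order cone programming (SOCP) relaxation, whose constraints are affine in the coefficients of the objective, is exact for every such function. This happens if and only if each cut involves at most two variables and its closed cap misses the coordinate hyperplanes of those variables. For fixed cuts of this kind, $O(n^{5/2})$ three-dimensional cones suffice. A hierarchy of such relaxations that converges finitely for every separable objective exists if and only if the same condition holds for the open caps. In particular, a coordinate half-ball has a finitely convergent SOCP hierarchy but no exact SOCP relaxation. For weighted sums of squares on the unit ball of a subspace, we characterize the existence of an exact SOCP relaxation by three excluded matroid minors.

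**Key words.** extended trust-region problems, separable quadratic programs, second-order cone programming, exact relaxations, finite convergence

**AMS subject classifications.** 90C20, 90C22, 90C26, 05B35

## 1. Introduction

Separability often allows a semidefinite programming (SDP) relaxation of a nonconvex quadratic problem to be replaced by a second-order cone programming (SOCP) relaxation. Ben-Tal and den Hertog [3] used this for problems with one or two constraints. Jeyakumar and Li [15] treated minimax problems with many constraints, and proved that a particular SOCP relaxation is exact when an associated epigraphical set is closed and convex. We ask whether, when that relaxation fails, some other SOCP relaxation can succeed.

Our model is the extended trust-region problem

$$
(P)\qquad \min_{x\in X} f(x),\qquad X=\{x\in\mathbb R^n:\ \|x\|\le1,\ \ \ell_j(x):=b_j^Tx+\beta_j\ge0,\ j=1,\dots,r\}.
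$$

Here $r\ge1$, and $f$ belongs to the space $\mathcal Q=\operatorname{span}\{1,x_1,\dots,x_n,x_1^2,\dots,x_n^2\}$ of separable quadratics. A general quadratic objective takes this form in an eigenbasis of its Hessian. We call $\ell_j$ a *cut* and $C_j=\{x:\|x\|\le1,\ \ell_j(x)\le0\}$ its *cap*. For (P) we always assume that

$$
\|b_j\|=1,\qquad |\beta_j|<1,\qquad C_j\cap C_k=\emptyset\quad(j\ne k). \tag{1.1}
$$

These are the nonintersecting cuts of Burer and Yang [8]. They proved that a strengthened SDP relaxation is exact for every quadratic objective, extending results for one cut [24] and for two parallel cuts [7].

Let $\mathcal P(X)$ be the cone of functions in $\mathcal Q$ that are nonnegative on $X$. An *SOCP relaxation* for $X$ is a set $\mathcal C\subseteq\mathcal P(X)$ described by finitely many second-order cone constraints, jointly affine in the coefficients of the function and in auxiliary variables. It gives the lower bound

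$$
(SOCP_{\mathcal C})\qquad \sup\{\nu\in\mathbb R:\ f-\nu\in\mathcal C\}.
$$

The relaxation is *exact for $f$* if this bound equals $\min_Xf$, and *exact* if it is exact for every $f\in\mathcal Q$. Some uniformity in $f$ is needed, since a relaxation tailored to one objective always exists. The relaxation of (P) in [15, section 4] is of this type.

A sequence of SOCP relaxations is a *finitely convergent hierarchy* if, for each $f\in\mathcal Q$, one of its members is exact for $f$. The study of SOCP hierarchies was proposed in [15, section 6], and asymptotically convergent ones are known [1].

For an illustration, take $n=3$ and the single cut $x_1\ge-\beta$. If $\beta=1/2$ and $f=x_1-x_1^2$, then the minimum is $-3/4$, whereas the relaxation of [15] gives $-3/2$. Nevertheless, an exact SOCP relaxation exists for every $\beta>0$. For $\beta=0$ none exists, but a finitely convergent hierarchy does. For $\beta<0$ there is not even such a hierarchy.

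In general, for a unit vector $b$, put

$$
\tau(b)=\begin{cases}0&\text{if $b$ has one nonzero entry},\\ \max_i|b_i|&\text{if $b$ has two nonzero entries},\\ 1&\text{if $b$ has three or more nonzero entries}.\end{cases}
$$

Our main result, Theorem 4.3, gives the following classification for $n\ge3$ under (1.1).

| Cuts | Exact SOCP relaxation | Finitely convergent SOCP hierarchy |
|---|---|---|
| $\min_j(\beta_j-\tau(b_j))>0$ | yes | yes |
| $\min_j(\beta_j-\tau(b_j))=0$ | no | yes |
| $\min_j(\beta_j-\tau(b_j))<0$ | no | no |

Many sufficient conditions are known for exactness of the standard relaxation [9, 14, 15, 16, 25]. For (P), they necessarily restrict the objective, as the illustration shows. Exact SOCP descriptions have been found for one quadratic equation over a polytope [19] and for some sparse box-constrained problems [10]. Separable problems over a simplex are studied in [5, 11].

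On the negative side, Fawzi [12] proved that the $3\times3$ positive semidefinite cone has no SOCP description. Averkov [2] and Saunderson [20] developed his argument into general obstructions based on neighborliness. Scheiderer proved that SOCP descriptions exist for closed convex semialgebraic sets in the plane [21], for closed convex hulls of semialgebraic curves in $\mathbb R^3$ [22], and for convex semialgebraic bodies with Nash-smooth, positively curved boundary [23]. To our knowledge, neither column of the table was previously determined, even for one cut.

Section 2 translates the existence of relaxations into a factorization property and gives an obstruction to it. Section 3 constructs the relaxations, and section 4 proves the converse statements. Section 5 treats minimax problems and weighted least squares problems with linear equations.

## 2. SOCP relaxations and kernels

We write $\mathbb B$ and $\mathbb S$ for the unit ball and sphere, $e_i$ for the coordinate vectors, and $x_I=(x_i)_{i\in I}$. The cone $S^2_+$ of positive semidefinite $2\times2$ matrices is isomorphic to the three-dimensional second-order cone. Every second-order cone constraint can be expressed with copies of it and auxiliary variables.

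We use conic duality and the S-lemma [4]. The latter says that if $q_0,q_1$ are quadratic functions, $q_1$ is somewhere positive, and $q_1\ge0$ implies $q_0\ge0$, then $q_0-\gamma q_1\ge0$ everywhere for some $\gamma\ge0$. In this section, $X$ may be any nonempty compact set.

**Definition 2.1** (rank of a kernel). A *kernel* is a function $k:\Theta\times Z\to[0,\infty)$. Its *rows* are the functions $k(\theta,\cdot)$. Its *rank*, which may be infinite, is the least $N$ for which

$$
k(\theta,x)=\sum_{j=1}^N\langle A_j(\theta),B_j(x)\rangle \tag{2.1}
$$

with arbitrary maps $A_j:\Theta\to S^2_+$ and $B_j:Z\to S^2_+$. For a family $\Theta$ of nonnegative functions on $Z$, we denote the rank of $(f,x)\mapsto f(x)$ by $\operatorname{rk}(\Theta,Z)$.

Rank is subadditive under sums of kernels and under finite covers of $\Theta$ or of $Z$. It does not increase under transposition, substitution in either argument, or multiplication by a nonnegative function of one argument. Kernels of the forms

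$$
\alpha(\theta)\varphi(x)\quad\text{and}\quad\alpha(\theta)\varphi(x)\big(p(x)-c(\theta)\big)^2,\qquad\alpha,\varphi\ge0, \tag{2.2}
$$

have rank at most one.

The first lemma uses a rescaling of the kind introduced in [6].

**Lemma 2.1** (limits). *Let $k$ be a pointwise limit of kernels $k_m$ of rank at most $N$, and let each row of $k$ be bounded. Then $k$ has a factorization (2.1) with $N$ terms in which the maps $B_j$ are bounded.*

*Proof.* After scaling the rows, we may assume that $k\le1$. Let $\mathcal K$ be the set of kernels (2.1) in which all the matrices have trace at most $2$. By Tychonoff's theorem, $\mathcal K$ is compact in the topology of pointwise convergence. It therefore suffices to show that, on any finite set $\Theta_0\times Z_0$, the kernel $k_m$ agrees with a member of $\mathcal K$ for large $m$.

For large $m$ we have $k_m\le2$ on this set. Factorize $k_m$ and fix $j$. Let $V$ be the sum of the ranges of the matrices $A_j(\theta)$, $\theta\in\Theta_0$. If $V=\{0\}$, replace both factors by zero.

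Otherwise, choose $R$ in the convex hull of these matrices so as to maximize the determinant on $V$. First-order optimality gives $\operatorname{tr}(R^\dagger A_j(\theta))\le\dim V\le2$. Also $\langle R,B_j(x)\rangle\le2$ for $x\in Z_0$. Replacing $A_j$ by $(R^\dagger)^{1/2}A_j(R^\dagger)^{1/2}$ and $B_j$ by $R^{1/2}B_jR^{1/2}$ preserves their inner products and gives the trace bounds. Extend the new maps by zero. ∎

The next lemma is a form of the factorization theorem of Gouveia, Parrilo, and Thomas [13].

**Lemma 2.2** (relaxations and rank).

(a) *Every SOCP relaxation $\mathcal C$ for $X$ satisfies $\operatorname{rk}(\operatorname{cl}\mathcal C,X)<\infty$. If $\mathcal C$ is exact, then $\operatorname{rk}(\mathcal P(X),X)<\infty$.*

(b) *If $\Theta\subseteq\mathcal P(X)$ and $\operatorname{rk}(\Theta,X)\le N$, then $\Theta$ is contained in an SOCP relaxation described by linear equations and $N$ three-dimensional cones.*

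*Proof.* (a) Write $\mathcal C=\{f:\exists y,\ L_j(f,y)\succeq0\ \forall j\}$ with affine $2\times2$ matrices $L_j$. Restrict $(f,y)$ to the affine hull of the feasible set, and restrict each $L_j$ to its range at a relative interior point. The resulting system is equivalent and strictly feasible.

For $x\in X$, the functional $(f,y)\mapsto f(x)$ is nonnegative on the feasible set. Conic duality therefore gives

$$
f(x)=\sum_j\langle L_j(f,y),B_j(x)\rangle+c(x),\qquad B_j(x)\succeq0,\quad c(x)\ge0 .
$$

Choosing one $y$ for each $f$ shows that $\operatorname{rk}(\mathcal C,X)<\infty$, and Lemma 2.1 extends this to the closure. If $\mathcal C$ is exact for $f$, then $f-\min_Xf\in\operatorname{cl}\mathcal C$. This gives the second assertion.

(b) Take the maps $B_j$ from a factorization. Let $\mathcal C$ consist of those $f\in\mathcal Q$ for which there are $A_j\succeq0$ with $f(x)=\sum_j\langle A_j,B_j(x)\rangle$ for all $x\in X$. These are linear equations in finitely many unknowns, so finitely many of them suffice. ∎

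We next give the obstruction. The last step of its proof, on proportional $2\times2$ matrices, comes from Fawzi [12]. The criteria in [2, 12, 20] use large sets in which every pair of points is cut out by a row. We need only pairs $(u,w)$ drawn from two different sets, with $u$ close to $w$.

**Lemma 2.3** (coalescing zeros). *Let $Z$ be a compact metric space and $k$ a kernel with continuous rows. Let $W\subseteq Z$ be uncountable and $U\subseteq Z$ countable. Call $u\in U$ a partner of $w\in W$ if some row vanishes at $u$ and $w$ and is positive on $W\setminus\{w\}$. If every $w\in W$ is a limit of its partners, then $k$ is not a pointwise limit of kernels of bounded rank.*

*Proof.* Suppose that it is. Lemma 2.1 gives (2.1) with bounded maps $B_j$. For each $w\in W$, choose partners $u_m\to w$ along which every $B_j(u_m)$ converges, say to $\bar B_j(w)$. By continuity,

$$
k(\theta,w)=\sum_j\langle A_j(\theta),\bar B_j(w)\rangle\qquad\text{for all }\theta .
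$$

Choose one of these partners, $u(w)$, so that $B_j(u(w))\ne0$ whenever $\bar B_j(w)\neq0$. Let $\theta_w$ index a row that witnesses the partnership.

The pair $\big(u(w),\{j:A_j(\theta_w)\ne0\}\big)$ takes only countably many values. Hence two distinct points $w,w'$ have the same pair $(u,J)$.

Suppose that $j\in J$ and $\bar B_j(w')\ne0$. Then $B_j(u)\ne0$. The nonzero matrices $A_j(\theta_w)$ and $A_j(\theta_{w'})$ in $S^2_+$ are both orthogonal to $B_j(u)$, so they are proportional. The second is orthogonal to $\bar B_j(w')$, and hence so is the first. For all other $j$, the product $\langle A_j(\theta_w),\bar B_j(w')\rangle$ vanishes trivially. Thus $k(\theta_w,w')=0$, a contradiction. ∎

## 3. Cuts that admit exact SOCP relaxations

We return to (P). In this section every cut involves at most two variables. Put

$$
g(x)=1-\|x\|^2,\qquad Y=X\cap\mathbb S,\qquad I_j=\{i:b_{ji}\neq0\}.
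$$

The definition of $\tau$ gives

$$
b_{ji}x_i\le\ell_j(x)-\big(\beta_j-\tau(b_j)\big)\qquad(x\in\mathbb B,\ i\in I_j). \tag{3.1}
$$

Once a point $u$ has been specified, we write $h=x-u$. The letter $D$ always denotes a diagonal matrix $\operatorname{diag}(d_1,\dots,d_n)$.

**Lemma 3.1** (reduction to the sphere). *If $\Theta\subseteq\mathcal P(X)$ and $\operatorname{rk}(\Theta,Y)\le N$, then $\operatorname{rk}(\Theta,X)=O(nN+rn^2)$.*

*Proof.* On the disc $\mathbb B\cap\{\ell_j=0\}$, eliminate one variable of the cut. Both $f$ and $g$ remain separable. By the S-lemma, $f$ is on this disc a nonnegative multiple of $g$ plus a globally nonnegative separable quadratic in the remaining variables. So $\Theta$ has rank $O(n)$ on each disc, and rank $O(N+rn)$ on $\partial X$.

By (1.1), $X$ has an interior point. For convex $f$, the optimality conditions at a minimizer $u$ therefore give

$$
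f=f(u)+h^TDh+\lambda g+\sum_j\mu_j\ell_j,\qquad D\succeq0,\quad\lambda,\mu_j\ge0 .
$$

These functions have rank $O(n+r)$ on $X$.

Now fix $i$, and consider the $f\in\Theta$ whose coefficient $a$ of $x_i^2$ is negative. Write $x=\theta x^-+(1-\theta)x^+$, where $x^\pm\in\partial X$ are the ends of the chord of $X$ through $x$ in direction $e_i$. Then

$$
f(x)=\theta f(x^-)+(1-\theta)f(x^+)+|a|(x_i-x_i^-)(x_i^+-x_i).
$$

Since $\theta$ and $x^\pm$ depend only on $x$, these functions have rank $O(N+rn)$ on $X$. Summing over $i$ finishes the proof. ∎

Part (b) of the next lemma uses reflection in the direction of least curvature, as in the study of local trust-region minimizers [17].

**Lemma 3.2** (expansion at a zero). *Let $f\in\mathcal P(Y)$ vanish at $u\in Y$. Then there are a diagonal matrix $D$, a cut $\ell(x)=b^Tx+\beta$, and $\mu\ge0$ with $\mu\ell(u)=0$, such that*

$$
f(x)=h^TDh+\mu\ell(x)\qquad(x\in\mathbb S). \tag{3.2}
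$$

*They have the following properties.*

(a) *The matrix $D$ is positive semidefinite on $u^\perp$ if $\mu=0$, and on $b^\perp$ if $\mu>0$. Hence it has at most one negative entry. If $d_i<0$, then $u_i\ne0$ in the first case and $b_i\ne0$ in the second.*

(b) *Suppose that $d_i=-1$, $u_i>0$, and $c:=2u_i+\mu b_i>0$. Then some cut $\ell_k$ with $b_{ki}>0$ is negative at $\bar u=u-2u_ie_i$, and at every point of $\mathbb S\cap\{x_i\le0\}$ where $f<0$.*

*Proof.* At most one cut is active at $u$, and its normal is independent of $u$ because $|\beta|<1$. The first-order conditions give $\lambda\in\mathbb R$ and $\mu\ge0$ such that $f-\lambda g-\mu\ell$ has zero value and gradient at $u$. This is (3.2).

(a) Suppose that $\mu=0$. Up to sign, a dense set of directions in $u^\perp$ consists of limits of directions of chords from $u$ to points of $Y$. Hence $D\succeq0$ on $u^\perp$.

Suppose that $\mu>0$. Every $w\in b^\perp$ with $u^Tw\ne0$ is a multiple of a chord from $u$ to another point of $\mathbb S\cap\{\ell=0\}\subseteq Y$. Such vectors are dense in $b^\perp$, so $D\succeq0$ on $b^\perp$.

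(b) Adding $\|x\|^2-1$ to (3.2) shows that $f=\varphi(x')+cx_i$ on $\mathbb S$, where $x'=(x_l)_{l\ne i}$ and $\varphi$ is convex. On the hemisphere $x_i\le0$, therefore,

$$
f=\varphi(x')-c\sqrt{1-\|x'\|^2},
$$

which is convex in $x'$. Its negative set on this hemisphere is connected. That set contains $\bar u$, since $f(\bar u)=-2cu_i$. It is covered by the disjoint, relatively open sets $\mathbb S\cap\{\ell_k<0\}$, so it lies in one of them. Finally, $\ell_k(\bar u)<0\le\ell_k(u)$ gives $b_{ki}>0$. ∎

The following two lemmas factorize (3.2) when $\mu$ is large and when it is small, respectively.

**Lemma 3.3** (large multipliers). *Fix a cut $\ell(x)=b^Tx+\beta$ with support $I$, and fix $i\in I$. Let $V\subseteq Y$ satisfy $\|x_I-y_I\|\le\delta$ for all $x,y\in V$. Consider the functions $h^TDh+\mu\ell$ for which*

$$
u\in V,\quad\ell(u)=0,\quad D\succeq0\text{ on }b^\perp,\quad d_i<0,\quad\mu\ge|d_i|\delta/b_i^2 .
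$$

*This family has rank at most $n+1$ on $V$.*

*Proof.* Scale so that $d_i=-1$, and choose $i'\neq i$ with $I\subseteq\{i,i'\}$. The vector $z=h-(\ell(x)/b_i)e_i$ lies in $b^\perp$ and has $z_i=-b_{i'}h_{i'}/b_i$. Hence $z^TDz=\sum_{l\ne i}d_l'h_l^2$ with $d'_l\ge0$.

Put $m(x)=(b_ix_i-b_{i'}x_{i'})/b_i^2$ and $M=\sup_Vm$. Then $h_i^2-z_i^2=\ell(x)(m(x)-m(u))$, and so

$$
h^TDh+\mu\ell(x)=\sum_{l\ne i}d'_lh_l^2+\big(\mu+m(u)-M\big)\ell(x)+\big(M-m(x)\big)\ell(x).
$$

Since $M-m(u)\le\delta/b_i^2\le\mu$, every term has one of the forms (2.2) on $V$. ∎

**Lemma 3.4** (polar caps). *Fix $i$, $a\in[0,1)$, and $\varepsilon\in(0,1)$. Consider the functions $h^TDh$ for which*

$$
u\in\mathbb S,\quad u_i>a,\quad d_i<0\le d_l\ \ (l\ne i),\quad h^TDh\ge0\text{ on }\mathbb S\cap\{x_i=a\}.
$$

*On $\mathbb S\cap\{x_i\ge a+2\varepsilon\}$, these functions are nonnegative and have rank $O(n^{3/2}/\varepsilon^2)$.*

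*Proof.* *Step 1: A semidefinite certificate.* Define

$$
q(w)=(u_i-a)\|w\|^2-2(u^Tw)w_i .
$$

For $x\in\mathbb S$ we have $-2u^Th=\|h\|^2$, and hence

$$
q(h)=(x_i-a)\|h\|^2. \tag{3.3}
$$

The set $\mathcal N=\{w:w_i=1,\ w^TDw<0\}$ is convex. It contains $e_i$, and $q(e_i)=-u_i-a<0$.

Suppose that $q(w)=0$ for some $w\in\mathcal N$. Then $u^Tw\ne0$, so $w$ is a multiple of a nonzero chord $h=x-u$ of $\mathbb S$. By (3.3), $x_i=a$. But $h^TDh<0$, contrary to the hypothesis. Thus $q<0$ on $\mathcal N$.

Every $w$ with $w^TDw<0$ has $w_i\ne0$. It follows that $q(w)\ge0$ implies $w^TDw\ge0$. Since $q$ is positive on $u^\perp\setminus\{0\}$, the S-lemma gives

$$
w^TDw=w^TGw+\gamma q(w),\qquad G\succeq0,\quad\gamma\ge0 .
$$

As $d_i<0$, we have $\gamma>0$. Scale so that $\gamma=1$. The off-diagonal entries of $G$ then vanish, except for $G_{il}=G_{li}=u_l$.

*Step 2: Passing to finitely many squares.* We use strict definiteness to absorb rounding errors; a related device appears in [23, Lemma 3.12]. With $H=G+\varepsilon I_n$, we have on $\mathbb S$

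$$
h^TDh=h^THh+\varepsilon\|h\|^2+(x_i-a-2\varepsilon)\|h\|^2. \tag{3.4}
$$

Completing squares gives

$$
h^THh=\sum_{l\ne i}H_{ll}(h_l+t_lh_i)^2+sh_i^2,\qquad t_l=u_l/H_{ll},\quad|t_l|\le1/\varepsilon,\quad s\ge0 .
$$

Let $\Delta=\varepsilon/\sqrt n$. Write $t_l=\alpha_lt_l^-+(1-\alpha_l)t_l^+$, where $t_l^-\le t_l\le t_l^+$ are consecutive points of $\Delta\mathbb Z$. Then

$$
(h_l+t_lh_i)^2=\alpha_l(h_l+t_l^-h_i)^2+(1-\alpha_l)(h_l+t_l^+h_i)^2-(t_l-t_l^-)(t_l^+-t_l)h_i^2 .
$$

Because $0$ is a grid point, $(t_l-t_l^-)(t_l^+-t_l)\le|t_l|\Delta$. The total multiple of $h_i^2$ subtracted is thus at most $\Delta\sum_l|u_l|\le\varepsilon$. It is absorbed by the middle term of (3.4).

So the first two terms of (3.4) form a nonnegative combination of the squares $h_l^2$ and $(h_l+th_i)^2$, where $t\in\Delta\mathbb Z$ and $|t|\le1/\varepsilon+\Delta$. The coefficients do not depend on $x$. There are $O(n^{3/2}/\varepsilon^2)$ such squares, and each has the form (2.2). The last term of (3.4) adds rank at most $n$. ∎

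**Theorem 3.1** (exact SOCP relaxation). *For (P), suppose that (1.1) holds and $\beta_j>\tau(b_j)$ for all $j$. Then $\mathcal P(X)$ is itself an SOCP relaxation. In particular, $X$ has an exact SOCP relaxation whose optimal value is always attained. If the cuts are fixed and $n$ grows, then $O(n^{5/2})$ three-dimensional cones suffice.*

*Proof.* By Lemmas 2.2 and 3.1, it suffices to show that $\operatorname{rk}(\mathcal P(Y),Y)=O(n^{3/2})$, with a constant depending only on the cuts.

By (3.1), there is $\eta\in(0,1)$, depending only on the cuts, such that

$$
|b_{ji}|\ge\eta\quad\text{and}\quad|x_i|\ge2\eta\qquad\text{for all }j,\ i\in I_j,\ x\in C_j. \tag{3.5}
$$

Put $J=\bigcup_jI_j$ and $\delta=\eta^4/2$. Cover $Y$ by sets

$$
V=\{x\in Y:\psi(x)\ge0\},\qquad\psi(x)=\delta^2/4-\|x_J-p_J\|^2,\quad p\in Y.
$$

The number of sets needed is bounded in terms of $\delta$ and $|J|$. Fix one of them.

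*Step 1: Creating a zero in $V$.* For $f\in\mathcal P(Y)$, let $t\ge0$ be maximal such that $f-t\psi\ge0$ on $V$. It exists because $\psi(p)>0$. The function $f-t\psi$ has a zero in the compact set $V$. It belongs to $\mathcal P(Y)$, because $\psi$ is separable and is negative on $Y\setminus V$. The term $t\psi$ has rank at most one on $V$.

We may therefore assume that $f(u)=0$ for some $u\in V$, and use (3.2). The functions with $D\succeq0$ have rank at most $n+r$. For the others, scale so that the unique negative entry is $d_i=-1$.

*Step 2: The case $\mu>\eta^2$.* Lemma 3.2(a) gives $b_i\ne0$, and $\delta/b_i^2\le\eta^2$ by (3.5). So Lemma 3.3 applies. There are at most $2r$ choices of the cut and of $i$.

*Step 3: The case $\mu\le\eta^2$.* If $\mu=0$, then $u_i\ne0$. If $\mu>0$, then $b_i\ne0$ and $\ell(u)=0$, so $|u_i|\ge2\eta$. In both cases, $c=2u_i+\mu b_i$ is nonzero and has the sign of $u_i$. We treat $u_i>0$; the other sign is symmetric.

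Take $k$ from Lemma 3.2(b). Since $\bar u\in C_k$ and $i\in I_k$, we obtain $i\in J$, $u_i\ge2\eta$, and $c\ge3\eta$. The slice $\mathbb S\cap\{x_i=-\eta\}$ misses $C_k$, so $f\ge0$ on it. Since $f(x)=f(x-2x_ie_i)+2cx_i$, we get $f\ge6\eta^2$ on $\mathbb S\cap\{x_i=\eta\}$. As $\ell\le2$ on $\mathbb S$,

$$
h^TDh=f-\mu\ell\ge4\eta^2>0\qquad\text{on }\mathbb S\cap\{x_i=\eta\}.
$$

On $V$ we have $x_i\ge u_i-\delta\ge3\eta/2$. Lemma 3.4, with $a=\eta$ and $\varepsilon=\eta/4$, bounds the rank of the terms $h^TDh$ on $V$ by $O(n^{3/2})$. There are at most $2|J|$ choices of $i$ and its sign, and the terms $\mu\ell$ add rank at most $r$. ∎

**Theorem 3.2** (finite convergence). *For (P), suppose that (1.1) holds and $\beta_j\ge\tau(b_j)$ for all $j$. Then $X$ has a finitely convergent SOCP hierarchy.*

*Proof.* Fix a countable base for the topology of $Y$. Consider the pairs $(\Theta,V)$ in which $V$ is a basic open set and $\Theta$ is one of the following families of functions on $\mathbb S$:

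1. the convex hull of finitely many members of $\mathcal Q$ that have rational coefficients and are positive on $V$;
2. the functions (3.2) with $D\succeq0$;
3. a family from Lemma 3.3, with $\delta=\operatorname{diam}V$;
4. a family from Lemma 3.4 with $a=0$, provided that $\inf_Vx_i>0$, or its mirror image, provided that $\sup_Vx_i<0$.

There are countably many such pairs, and each has $\operatorname{rk}(\Theta,V)<\infty$. We claim that, for every $f\in\mathcal P(X)$ and $u\in Y$, some pair has $f\in\Theta$ and $u\in V$.

If $f(u)>0$, enclose $f$ in a small rational simplex and use family 1. If $f(u)=0$, use (3.2). When $D\succeq0$, family 2 applies. Otherwise, scale so that $d_i=-1$. If $\mu>0$, family 3 applies for small $V$.

If $\mu=0$, assume by symmetry that $u_i>0$, and take $k$ from Lemma 3.2(b). By (3.1), $\ell_k\ge0$ on $\mathbb S\cap\{x_i=0\}$. Hence $f\ge0$ there, and family 4 applies. This proves the claim.

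By compactness, we can assign to each $f\in\mathcal P(X)$ finitely many pairs whose families contain $f$ and whose open sets cover $Y$. There are countably many possible assignments. The functions with a given assignment have finite rank on $Y$, and hence on $X$ by Lemma 3.1. By Lemma 2.2(b), countably many SOCP relaxations cover $\mathcal P(X)$. For $f\in\mathcal Q$, any one of them that contains $f-\min_Xf$ is exact for $f$. ∎

## 4. Cuts that admit no exact SOCP relaxation

We first show that a two-parameter family of degenerate zeros prevents finite convergence.

**Lemma 4.1** (degenerate zeros). *Let $\xi:[-1,1]\times[0,1]\to X$ be smooth. Let $f_{s,\kappa}\in\mathcal P(X)$ depend continuously on $(s,\kappa)$ near $(0,0)$. Suppose that the second-order Taylor polynomial of $f_{s,\kappa}\circ\xi$ at $(s,0)$ is*

$$
a(s,\kappa)(y_1-s-\kappa y_2)^2,\qquad a(s,\kappa)>0 .
$$

*Then $X$ has no finitely convergent SOCP hierarchy.*

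*Proof.* Suppose that $(\mathcal C_m)$ is such a hierarchy. Each $f_{s,\kappa}$ has minimum zero, so it belongs to some $\operatorname{cl}\mathcal C_m$. By Baire's theorem, a single $\operatorname{cl}\mathcal C_m$ contains $f_{s,\kappa}$ throughout a rectangle $|s-s_0|<\rho$, $|\kappa-\kappa_0|<\rho$.

For $s\in(0,1)$, $|\kappa-\kappa_0|<\rho$, and $y\in Z=[0,1]^2$, consider the kernels

$$
\varepsilon^{-2}f_{s_0+\varepsilon s,\,\kappa}\big(\xi(s_0+\varepsilon y_1,\varepsilon y_2)\big).
$$

For small $\varepsilon>0$, their ranks are bounded by Lemma 2.2(a). As $\varepsilon\to0$, they converge to $a(s_0,\kappa)(y_1-s-\kappa y_2)^2$.

Take $W=(0,1)\times\{0\}$, and let $U$ be the rational points of $Z$. Every $u\in U$ with $u_2>0$ and $|(u_1-s)/u_2-\kappa_0|<\rho$ is a partner of $(s,0)$. This contradicts Lemma 2.3. ∎

To obtain suitable functions, we start from the product of a cut and a tangent inequality, as in [24]. We then cancel its cross terms with a positive semidefinite form.

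**Lemma 4.2** (separable valid inequalities). *On $\mathbb R^3$, let $g$ be a concave quadratic and let $\ell$ be affine with gradient $b$. Let $u,w,v\in\mathbb R^3$, where $v$ has no zero entry. Put $\gamma=\nabla g(u)$ and*

$$
c_{ij}=\tfrac12(b_i\gamma_j+b_j\gamma_i)v_iv_j,\qquad\sigma(z)=\sum_{i<j}c_{ij}\Big(\frac{z_i}{v_i}-\frac{z_j}{v_j}\Big)^2 .
$$

*Then the function*

$$
F(x)=\sigma(x-w)+\ell(x)\big(g(u)+\gamma^T(x-u)\big) \tag{4.1}
$$

*is separable. If*

$$
c_{12}+c_{13}>0\quad\text{and}\quad c_{12}c_{13}+c_{12}c_{23}+c_{13}c_{23}>0, \tag{4.2}
$$

*then $\sigma$ is positive semidefinite with kernel $\mathbb Rv$, and $F\ge0$ on $\{g\ge0,\ \ell\ge0\}$.*

*Proof.* For $i<j$, the two summands in (4.1) have opposite coefficients of $x_ix_j$. The form $\sigma$ is invariant under translation by $v$, and (4.2) says that it is positive definite on $\{z_3=0\}$. Finally, concavity gives $g(u)+\gamma^T(x-u)\ge g(x)$. ∎

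If a cut involves at most two variables, we may permute and reflect coordinates so that

$$
b=(b_1,b_2,0,\dots,0),\qquad b_1>0,\qquad b_2=\tau(b)\ge0. \tag{4.3}
$$

For such a cut we work in the subspace $\mathbb R^3$ of the first three coordinates. A function of these coordinates that is nonnegative on $\mathbb B\cap\{\ell\ge0\}\cap\mathbb R^3$ is nonnegative on $X$.

**Theorem 4.1** (failure of finite convergence). *For (P), suppose that $n\ge3$, (1.1) holds, and some cut $\ell(x)=b^Tx+\beta$ has $\beta<\tau(b)$. Then $X$ has no finitely convergent SOCP hierarchy.*

*Proof.* *Case 1: The support $I$ of $b$ has at least three elements.* Assume that $1\in I$. Choose $v^0\in b^\perp$ with $b_1v^0_1>0$ and $b_lv^0_l<0$ for $l\in I\setminus\{1\}$. Choose also a nonzero $z\in b^\perp$ supported on $I\setminus\{1\}$. For small $\kappa$, put

$$
v=v^0+\kappa z,\qquad Q_\kappa(y)=-\sum_{l\in I}\frac{b_l}{v_l}y_l^2 .
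$$

For $y\in b^\perp$, we have $Q_\kappa(y+tv)=Q_\kappa(y)$ for all $t$. Choosing $t$ to cancel the first coordinate shows that $Q_\kappa\ge0$ on $b^\perp$. Also $Q_\kappa(z)>0$.

Let $\xi(y)=-\beta b+\rho(y_1z+y_2v^0)$, with $\rho>0$ small enough that the image lies in $\mathbb B\cap\{\ell=0\}\subseteq X$. Define

$$
f_{s,\kappa}(x)=Q_\kappa\big(x-\xi(s,0)\big)+M\ell(x).
$$

The first term is nonnegative on $\{\ell=0\}$, and it is Lipschitz on bounded sets, uniformly in $(s,\kappa)$. Since $\ell(x)$ is the distance from $x\in X$ to this hyperplane, one large $M$ gives $f_{s,\kappa}\in\mathcal P(X)$ for all small $(s,\kappa)$. Moreover,

$$
f_{s,\kappa}(\xi(y))=\rho^2Q_\kappa(z)(y_1-s-\kappa y_2)^2 .
$$

So Lemma 4.1 applies.

*Case 2: The cut has the form (4.3).* The maximum of $x_1$ on the circle $\mathbb S\cap\{\ell=0\}\cap\mathbb R^3$ is $b_2\sqrt{1-\beta^2}-\beta b_1$. This is positive because $\beta<b_2$. Hence the circle contains a point $w$ with $w_1>0$ and $w_2w_3\ne0$. Put

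$$
A=b_1/w_1>0,\qquad B=b_2/w_2,\qquad v^0=\Big(\frac1{w_1},\,-\frac{\varepsilon}{w_2},\,-\frac{1-\varepsilon}{w_3}\Big).
$$

Then $w^Tv^0=0$ and $b^Tv^0=A-\varepsilon B$. In Lemma 4.2, take $g=1-\|x\|^2$, $u=w$, and $v=v^0$. We find

$$
c_{12}=\varepsilon(A+B),\qquad c_{13}=(1-\varepsilon)A,\qquad c_{23}=-\varepsilon(1-\varepsilon)B .
$$

The two expressions in (4.2) are $A+\varepsilon B$ and $\varepsilon(1-\varepsilon)(A^2-\varepsilon B^2)$. Fix $\varepsilon>0$ so small that both are positive and $b^Tv^0>0$.

No other cut is active near $w$. So we can choose a smooth map $\xi$ into $Y\cap\mathbb R^3$ such that $\xi(\cdot,0)$ regularly parametrizes an arc of the circle, $\xi(0,0)=w$, and $\partial_2\xi(0,0)$ is a positive multiple of $v^0$.

Let $f_{s,\kappa}$ be the function (4.1) in which both $u$ and $w$ are replaced by $\xi(s,0)$ and

$$
v=\kappa\,\partial_1\xi(s,0)+\partial_2\xi(s,0).
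$$

Condition (4.2) persists for small $(s,\kappa)$, so $f_{s,\kappa}\in\mathcal P(X)$. On the sphere, the second summand of (4.1) equals $\ell(x)\|x-\xi(s,0)\|^2$, which vanishes to third order at $\xi(s,0)$. The second-order Taylor polynomial of $f_{s,\kappa}\circ\xi$ at $(s,0)$ is therefore

$$
\sigma\big(\partial_1\xi(s,0)\big)\,(y_1-s-\kappa y_2)^2 .
$$

Its coefficient is positive, because $b^T\partial_1\xi(s,0)=0\ne b^Tv$. Lemma 4.1 applies again. ∎

**Theorem 4.2** (failure of exactness at the threshold). *For (P), suppose that $n\ge3$, (1.1) holds, and some cut has $\beta=\tau(b)$. Then $X$ has no exact SOCP relaxation.*

*Proof.* Since $\beta<1$, we may assume (4.3), with $\beta=b_2$. We magnify $X$ near the point $-e_2$, where this cut is active, by the substitution

$$
x_1=\varepsilon t_1,\qquad x_2=-1+\tfrac12\varepsilon^2t_2,\qquad x_3=\varepsilon t_3 .
$$

This substitution preserves separability. Up to positive factors, the ball constraint and the cut become

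$$
g_\varepsilon(t)=t_2-t_1^2-t_3^2-\tfrac14\varepsilon^2t_2^2\ge0,\qquad\ell_\varepsilon(t)=t_1+\frac{\varepsilon b_2}{2b_1}t_2\ge0 .
$$

Put

$$
Z=\{t:g_0(t)\ge0,\ t_1\ge0,\ t_2\le2\},\qquad W=\{(0,s^2,s):0<s<1\},
$$

and let $U$ be a countable dense subset of $Z\cap\{g_0=0\}$. For small $\varepsilon>0$ and all $t\in Z$, the point $t+\varepsilon e_2$ satisfies $g_\varepsilon\ge0$ and $\ell_\varepsilon\ge0$. It corresponds to a point of $X$, since the other cuts are positive near $-e_2$.

Index rows by the pairs $(u,w)\in U\times W$ with

$$
u_1>0,\qquad u_2>w_2,\qquad0<u_3<w_3. \tag{4.4}
$$

The part of $\{g_0=0\}$ with $t_1>0$ is the graph $t_1=\sqrt{t_2-t_3^2}$. Hence each $w\in W$ is a limit of points $u\in U$ satisfying (4.4).

Let $F^\varepsilon_{u,w}$ be the function (4.1) for $g_\varepsilon$, $\ell_\varepsilon$, and $v=u-w$. At $\varepsilon=0$,

$$
c_{12}=\tfrac12v_1v_2>0,\qquad c_{13}=-u_3v_1v_3>0,\qquad c_{23}=0 .
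$$

So for each pair, (4.2) holds for all small $\varepsilon$. Define $k_\varepsilon((u,w),t)=F^\varepsilon_{u,w}(t+\varepsilon e_2)$ when (4.2) holds, and let the row be zero otherwise.

If $X$ had an exact SOCP relaxation, these kernels would have bounded rank by Lemma 2.2(a). They converge pointwise to $F^0_{u,w}(t)$, which vanishes at $u$ and $w$. At any other $w'\in W$, its value is $\sigma(w'-w)$. This is positive, because $w'-w$ has first coordinate zero while $v_1>0$. Thus Lemma 2.3 gives a contradiction. ∎

**Theorem 4.3** (classification). *For (P), suppose that $n\ge3$ and (1.1) holds.*

(a) *An exact SOCP relaxation exists if and only if $\beta_j>\tau(b_j)$ for all $j$.*

(b) *A finitely convergent SOCP hierarchy exists if and only if $\beta_j\ge\tau(b_j)$ for all $j$.*

*Proof.* Combine Theorems 3.1, 3.2, 4.1, and 4.2, noting that an exact relaxation gives a constant hierarchy. ∎

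*Example 4.1* (slabs and a two-variable cut). Let $n\ge3$. The set $\mathbb B\cap\{a\le x_1\le a'\}$, with $-1<a<a'<1$, has an exact SOCP relaxation precisely when $a<0<a'$. The set $\mathbb B\cap\{x_1+x_2\le c\}$, with $|c|<\sqrt2$, has one precisely when $c>1$. It has a finitely convergent hierarchy precisely when $c\ge1$. All these sets have exact SDP relaxations [7, 24].

*Remark 4.1* (the hypotheses). Case 1 of Theorem 4.1 uses only a small relatively open piece of $\{\ell=0\}$ contained in $X$. It therefore also applies to intersecting cuts whenever $X$ contains such a piece.

The restriction $n\ge3$ is necessary. For $n=2$, the space $\mathcal Q$ restricts to a four-dimensional space on the circle. By [22, Theorem 1.5], its members that are nonnegative on a given union of arcs form a cone with an SOCP description. Lemmas 2.2 and 3.1 then give an exact relaxation for all cuts satisfying (1.1).

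## 5. Applications to minimax and weighted least squares problems

For the cuts of Theorem 3.1, exactness for a minimax problem needs convexity of only one slice of the epigraphical set of [15]. This is the slice in which all constraint levels are zero.

**Corollary 5.1** (minimax problems). *Under the hypotheses of Theorem 3.1, let $f_1,\dots,f_p\in\mathcal Q$. Suppose that*

$$
E_X=\{y\in\mathbb R^p:\ \exists x\in X,\ f_i(x)\le y_i,\ i=1,\dots,p\}
$$

*is convex. Then*

$$
\min_{x\in X}\max_if_i(x)=\max\Big\{\nu:\ \delta\ge0,\ \sum_i\delta_i=1,\ \sum_i\delta_if_i-\nu\in\mathcal P(X)\Big\},
$$

*and the problem on the right is an SOCP.*

*Proof.* Let $\nu^*$ be the value on the left. Every feasible $\nu$ is at most $\nu^*$. Separating $E_X$ from $\{y:y_i<\nu^*\ \forall i\}$ gives weights $\delta$ with $\sum_i\delta_if_i\ge\nu^*$ on $X$. Now apply Theorem 3.1. ∎

We finally consider the weighted least squares model of [15, section 5], without linear terms and with homogeneous linear equations added:

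$$
(LS_L)\qquad\min\Big\{\sum_{l=1}^nw_lx_l^2+\alpha:\ x\in L,\ \|x\|\le1\Big\}.
$$

Here $L\ne\{0\}$ is a subspace, and the weights have arbitrary signs. Relaxations and exactness are defined as before, with $\mathcal Q$ replaced by $\operatorname{span}\{1,x_1^2,\dots,x_n^2\}$.

Let $M(L)$ be the matroid of the coordinate functionals $x_l|_L$. We use the terminology of [18]. In particular, $U_{3,5}$ is the uniform matroid of rank three on five elements, $M(K_4)$ is the cycle matroid of $K_4$, and $\mathcal W^3$ is the whirl of rank three.

We need one structural result [18, section 12.2]: a 3-connected matroid of rank and corank at least three has a minor isomorphic to $M(K_4)$, $\mathcal W^3$, $Q_6$, $P_6$, or $U_{3,6}$. Each of the last three has $U_{3,5}$ as a deletion.

**Theorem 5.1** (weighted least squares on a subspace). *Problem $(LS_L)$ has an exact SOCP relaxation if and only if $M(L)$ has no minor isomorphic to $U_{3,5}$, $M(K_4)$, or $\mathcal W^3$. In that case, linear constraints and fewer than $n$ three-dimensional cones suffice.*

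*Proof.* Put $K(L)=\{w:\sum_lw_lx_l^2\ge0\text{ on }L\}$. The objective is nonnegative on $L\cap\mathbb B$ exactly when $\alpha\ge0$ and $(w_l+\alpha)_l\in K(L)$.

*Step 1: Sufficiency.* We show by induction on $n$ that $K(L)$ has a description with linear constraints and at most $\max\{0,n-2\}$ cones. If $M(L)$ is disconnected, then $K(L)$ is a product. If $\dim L\le1$, then $K(L)$ is polyhedral. These cases include $n\le2$. If $\dim L=2$, one $2\times2$ matrix inequality suffices.

So assume that $M(L)$ is connected and has rank at least three. It cannot be 3-connected. Indeed, in corank at least three the quoted result gives an excluded minor. In smaller corank, a 3-connected matroid of rank at least three is $U_{n-2,n}$ with $n\ge5$, which has a $U_{3,5}$ minor.

Hence the coordinates split into sets $I$ and $I'$, each of size at least two, whose spans in $L^*$ meet in a line $\mathbb Rs$. Define

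$$
L_1=\{(x_I,s(x)):x\in L\},\qquad L_2=\{(x_{I'},s(x)):x\in L\}.
$$

Their matroids are isomorphic to proper minors of $M(L)$. To see this for $L_1$, take a circuit $\Gamma$ meeting both $I$ and $I'$, and take $e\in\Gamma\cap I'$. The circuit relation expresses $s$ as a combination of the independent set $\Gamma\cap I'$, with no zero coefficient. Contracting $(\Gamma\cap I')\setminus\{e\}$ and deleting $I'\setminus\Gamma$ therefore gives $M(L_1)$.

By counting dimensions, $L$ is identified with the set of pairs in $L_1\times L_2$ whose last coordinates agree. We claim that

$$
w\in K(L)\iff\exists t:\quad(w_I,t)\in K(L_1),\quad(w_{I'},-t)\in K(L_2).
$$

The reverse implication follows by addition. For the forward implication, let $m_1$ and $m_2$ be the infima of the two partial weighted sums subject to $s=1$. They are finite and satisfy $m_1+m_2\ge0$. Take $t=-m_1$. Homogeneity handles the vectors with $s\ne0$, and a vector with $s=0$ can be paired with zero. The induction hypothesis now gives at most $(|I|-1)+(|I'|-1)=n-2$ cones.

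*Step 2: Necessity.* Lemma 2.2 holds, with the same proof, for the present space of objectives. An exact relaxation thus gives finite rank for the kernel $\sum_lw_lx_l^2$ on $K(L)\times(L\cap\mathbb B)$, and hence on $K(L)\times L$ by scaling.

This property passes to minors. Deleting $e$ amounts to setting $w_e=0$. For contraction, suppose that $\sum_{l\ne e}w_lx_l^2\ge0$ on $L\cap\{x_e=0\}$. By compactness, for each $\varepsilon>0$ there is $R$ with

$$
\sum_{l\ne e}(w_l+\varepsilon)x_l^2+Rx_e^2\ge0\quad\text{on }L .
$$

Restrict to $x_e=0$, let $\varepsilon\to0$, and apply Lemma 2.1 on the unit ball.

It remains to exclude the three listed matroids. In each case, we identify $L$ with the polynomials $p$ of degree at most two in such a way that every form $p\mapsto p(t)^2$ is a linear combination of the $x_l^2$.

For $M(K_4)$ and $\mathcal W^3$, the six projective points $x_l|_L$ contain three distinct three-point lines. They therefore lie on no conic, and their squares span all quadratic forms on $L$. Any identification works.

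For $U_{3,5}$, the five points lie on a nonsingular real conic. So we can arrange that $x_l=c_lp(t_l)$ with $c_l\ne0$ and distinct real $t_l$. Lagrange interpolation of $p^2$ gives the required combination.

Consequently, the kernel $(p,t)\mapsto p(t)^2$, $t\in[0,1]$, would have finite rank. Take $U$ and $W$ to be the rational and irrational points of $[0,1]$. The polynomials $p(t)=(t-u)(t-w)$ then contradict Lemma 2.3. ∎

*Example 5.1.* If $L$ is a hyperplane, then $(LS_L)$ has an exact SOCP relaxation. If $L$ is defined by two generic equations in five variables, it has none. If $L$ is the space of circulations of a graph, then $M(L)$ is cographic, and an exact SOCP relaxation exists precisely when the graph has no $K_4$ minor.

## 6. Conclusion

For separable trust-region problems with nonintersecting cuts in dimension at least three, the sign of $\min_j(\beta_j-\tau(b_j))$ decides whether an exact SOCP relaxation exists and whether an SOCP hierarchy can converge finitely for all objectives. For weighted sums of squares on the unit ball of a subspace, the existence of an exact SOCP relaxation depends only on the matroid of the subspace.

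Our negative results let all coefficients of the objective vary, so they do not settle the corresponding question for a fixed Hessian. We have also not classified systems of intersecting cuts with at most two variables each.
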